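# How Much Pre-Training Does Adjustment for Confounding Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained representations of images and text are increasingly used to adjust for confounding when estimating an average treatment effect (ATE). Existing guarantees assume that the representation retains the confounding information and that the nuisance functions can be learned quickly. We derive guarantees from pre-training itself. The outcome regression is treated as a new draw from the population of pre-training tasks, possibly tilted by the treatment mechanism. No smoothness, sparsity or manifold structure is assumed. With $n$ study units, $N$ pre-training tasks and a representation of $B$ bits, we prove that the minimax error is of order
$$n^{-1/2}+N^{-1/2}+(nB^2)^{-1/6}.$$
Root-$n$ estimation is therefore possible exactly when $N\gtrsim n$ and $B\gtrsim n$. We also quantify the cost of dependence between the outcome and treatment mechanisms, cover networks trained on finitely many noisy labels, and establish asymptotic normality. Our estimators use the model head, which is usually discarded. Without it, any estimator that is invariant to linear transformations of the features has worst-case error of order at least $n^{-1/3}$, even when the features encode all $N$ tasks exactly.

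## 1 Introduction

In many observational studies, the information that drives both treatment and outcome is recorded only in an X-ray, a clinical note or a product description. Such studies are rarely large enough to train a neural network. The common remedy is to extract latent features from a pre-trained network and pass them to a method such as double machine learning (DML; Chernozhukov et al., 2018).

**Validity as an Assumption.** Schulte, Rügamer and Nagler (2025) justify this practice under two conditions. First, the representation must be *valid*: adjusting for it gives the same answer as adjusting for the raw data. Second, the nuisance functions must be sufficiently smooth compositions on a low-dimensional manifold. They choose this structure because it is preserved by invertible linear transformations (ILTs), up to which a representation is identified. Neither condition refers to how the network was trained. This leaves open why a network trained for other purposes should remove confounding, and how large a study it can support.

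**Problem Setup.** We observe $n$ i.i.d. copies of $(W,T,Y)$. The covariate $W$ has an arbitrary law $P$ on a standard Borel space, $T\in\{0,1\}$, and $Y\in[0,1]$. Write
$$m(w)=\Pr(T=1\mid W=w),\qquad g(w)=\mathbb E[Y\mid T=1,W=w],\qquad \theta=\int g\,dP .$$
We assume $\varepsilon\le m\le 1-\varepsilon$ for a known $\varepsilon\in(0,1/4]$. Under consistency and unconfoundedness given $W$, the ATE is $\theta$ minus the analogous quantity for the control arm. We state results for $\theta$. The upper bounds apply to each arm separately. In the lower bounds all control outcomes are zero, so $\theta$ is the ATE.

**Our Contributions.** We replace validity and structural conditions by one assumption that links the study outcome to the pre-training tasks. Under it, we prove the following.

1. The squared confounding bias is bounded by the loss reduction that one additional neuron could achieve, plus $O(1/N)$ (Proposition 3.4).
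2. A one-pass weighting rule attains the root-$n$ rate without estimating either nuisance function. This includes networks trained on finite, noisy data (Theorems 4.1 and 4.2).
3. A related estimator is asymptotically normal. If the tasks are rich enough, it has the efficient influence function for the raw data (Theorem 5.1).
4. The minimax rate is $n^{-1/2}+N^{-1/2}+(nB^2)^{-1/6}$, without logarithmic factors (Theorem 6.1).
5. ILT-invariant use of the features alone cannot attain the root-$n$ rate uniformly, for any $N$ (Theorem 6.2).

## 2 Related Work

Sufficiency conditions for learned representations appear in Veitch et al. (2020) and Christgau & Hansen (2024). Clivio et al. (2024), Vafa et al. (2024) and Aradillas Fernández et al. (2026) express the bias of a representation through the information it discards. In the latter two works, root-$n$ inference for the causal target requires this bias to be negligible by assumption. We bound it through the number of tasks and the size of the network, using the task-distribution model of Baxter (2000).

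Without restrictions on $g$ or $m$, uniformly consistent estimation is impossible (Robins & Ritov, 1997). Ritov et al. (2014) show that Bayes estimators inherit root-$n$ consistency on a set of prior probability one. The case of a *known* task distribution that is *independent* of the treatment is implicit in their result. Chen et al. (2020) study the reverse problem, with worst-case outcomes and a known sampling design.

Our estimators are balancing estimators. The theory of Hirshberg et al. (2019), Kallus (2020) and Hirshberg & Wager (2021) covers regressions in a known class such as a kernel ball. Theorem 5.1 is an average-case counterpart, in which tasks play the role of random features (Bach, 2017). Balancing some outcomes in order to balance another is also the idea of synthetic control (Abadie et al., 2010; Chen, 2023).

Several tools are borrowed. The weighting rule combines approachability and defensive forecasting (Blackwell, 1956; Vovk et al., 2005) with the mixture potential of Robbins (1970). The pre-training argument follows work on multicalibration (Hébert-Johnson et al., 2018; Błasiok et al., 2024), which Kim et al. (2022) connected to propensity weighting. The compressed estimator uses double sampling as in Cesa-Bianchi et al. (2011). The lower bounds adapt moment matching (Wu & Yang, 2016; Zeng et al., 2024), the van Trees argument (Gill & Levit, 1995), and Fisher information bounds for quantized data (Barnes et al., 2020).

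## 3 Validity of Pre-Trained Representations

We write $\langle\cdot,\cdot\rangle_P$ for the inner product of $L_2(P)$ and $P_n$ for the sample mean. For vectors of length $k$, $\langle a,b\rangle_k=k^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|_k$. Functions inside $\langle\cdot,\cdot\rangle_n$ are evaluated at $W_1,\dots,W_n$.

### 3.1 Task Distributions

A *task* is a function of $w$ with values in $[0,1]$, such as the probability of a diagnosis given an X-ray. The pre-training tasks $g_1,\dots,g_N$ are i.i.d. from an unknown distribution $\Pi$. Tasks are indexed, jointly measurably, by a standard Borel space. Pre-training is independent of the study.

**Assumption 3.1.** Given $(P,m)$, the outcome regression $g$ is drawn from a distribution with density $h$ with respect to $\Pi$. The draw is independent of pre-training and of $(W_i,T_i)_{i\le n}$. The density $h$ is unknown and may depend arbitrarily on $(P,m)$.

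Risks are averaged over the draw of $g$, the pre-training and the study sample. We measure the tilt by
$$I=\int h\log h\,d\Pi,\qquad \Gamma=\int h^2\,d\Pi,\qquad\text{so that } I\le\log\Gamma .$$
For example, knowing the treatment might reveal that the outcome belongs to a family making up a fraction $1/\Gamma$ of all tasks. If $(m,g)$ is drawn jointly and $g\sim\Pi$, the average of $I$ is the mutual information between the two mechanisms.

The assumption permits strong confounding. Even with $\Gamma=1$, every task may be highly correlated with $m$. Its main consequence is that balance transfers from the pre-training tasks to the study outcome.

**Lemma 3.2 (Transfer of Balance).** *Let $\langle\cdot,\cdot\rangle$ be $\langle\cdot,\cdot\rangle_P$ or $\langle\cdot,\cdot\rangle_n$. Let $r$ depend arbitrarily on the pre-training, on $(W_i,T_i)_{i\le n}$ and on independent randomness. Under Assumption 3.1,*
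$$\mathbb E|\langle r,g\rangle|\le \mathbb E\,\frac1N\sum_{j=1}^Nh(g_j)\,|\langle r,g_j\rangle|+4\sqrt{\frac{\Gamma\,\mathbb E\|r\|^2}{N}} .$$

All proofs are in Appendix A.

### 3.2 The Gain from One More Neuron

A pre-trained network consists of a representation $Z=\varphi(W)$ and a head, which maps $Z$ to outputs $f(W)=(f_1(W),\dots,f_N(W))$. Put $e_j=g_j-f_j$. The excess pre-training loss is $\mathcal E=N^{-1}\sum_j\|e_j\|_P^2$.

**Definition 3.3.** For a class $\mathcal U$ of functions bounded by one, let
$$\eta(\mathcal U)^2=\sup_{u\in\mathcal U}\frac1N\sum_{j=1}^N\langle u,e_j\rangle_P^2 .$$
We write $\eta_*$ when $\mathcal U$ contains all measurable functions bounded by one.

Appending $u$ to the representation, with output weights $\langle u,e_j\rangle_P$, lowers $\mathcal E$ by at least $N^{-1}\sum_j\langle u,e_j\rangle_P^2$. Hence $\eta$ is small whenever one more neuron would help little. The loss itself can remain large.

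For example, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $N^{-1}\sum_jg_j\otimes g_j$ on $L_2(P)$. They sum to at most one. The best $d$-dimensional representation with a linear head has loss $\mathcal E_d=\sum_{k>d}\lambda_k$. For this network,
$$\eta_*^2\le\mathcal E_d-\mathcal E_{d+1}=\lambda_{d+1}\le 1/(d+1).\tag{1}$$

**Proposition 3.4 (Approximate Validity).** *For given $g$ and $\varphi$, let $\theta_Z=\mathbb E[\mathbb E[Y\mid T=1,Z]]$. Under Assumption 3.1,*
$$\mathbb E|\theta_Z-\theta|\le\frac{\sqrt\Gamma}{\varepsilon}\Big(\frac4{\sqrt N}+\sqrt{\mathbb E\eta_*^2}\Big).$$

By (1), the squared bias is controlled by the *slope* of the loss as a function of width. For every task distribution, the best $d$-dimensional representation is valid up to $O(N^{-1/2}+d^{-1/2})$.

## 4 Estimation using the Model Head

Proposition 3.4 suggests a width of order $n$. Regression on such a $Z$ need not be consistent. We therefore balance the network outputs directly, using estimators of the form
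$$\hat\theta=\frac1n\sum_{i=1}^nT_i\gamma_iY_i .\tag{2}$$

### 4.1 Sequential Balancing

Suppose the outputs lie in $[0,1]$. Define
$$\Psi_t(s)=\sqrt{\frac n{n+t}}\exp\Big(\frac{s^2}{2(n+t)}\Big).$$
Start from $S_{0j}=0$. For $i=1,\dots,n$, put $c_{ij}=\Psi_i(S_{i-1,j}+1)-\Psi_i(S_{i-1,j}-1)$ and
$$\gamma_i=\begin{cases}1,&\sum_jc_{ij}f_j(W_i)\ge0,\\ 1/\varepsilon,&\text{otherwise,}\end{cases}\qquad S_{ij}=S_{i-1,j}+\varepsilon(T_i\gamma_i-1)f_j(W_i).\tag{3}$$
The weight $1$ is never above $1/m$, and the weight $1/\varepsilon$ is never below it. The rule can therefore push the accumulated imbalance toward zero without knowing $m$. It takes $O(nN)$ operations.

Let $\mathcal U(m,f)$ be the class of functions $\varepsilon(m\gamma-1)$, where $\gamma(w)$ equals $1$ if $c^\top f(w)\ge0$ and $1/\varepsilon$ otherwise, for some $c\in\mathbb R^N$.

**Theorem 4.1.** *Under Assumption 3.1, the estimator (2)–(3) satisfies, with $\eta=\eta(\mathcal U(m,f))$,*
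$$\mathbb E|\hat\theta-\theta|\le\frac1\varepsilon\left(4\sqrt{\frac{1+I}{n}}+4\sqrt{\frac\Gamma N}+\sqrt{\Gamma\,\mathbb E\eta^2}\right).$$

The estimator does not use $\Pi$, $h$, $I$ or $\Gamma$. Dependence between the mechanisms enters the term in $n$ only through $I\le\log\Gamma$. The larger factor $\Gamma$ can be offset by more pre-training.

### 4.2 Pre-Training from Finite Data

We next show that $\eta$ can be made small even when the tasks cannot be learned. Let $\mathcal C$ be a class of $[0,1]$-valued functions with pseudo-dimension $p$, such as a large neural network on the raw data. We allow $p\gg n$.

The pre-training data consist of $d$ batches of $M$ independent pairs $(W,L)$. Here $W\sim P$, $L\in[0,1]^N$ and $\mathbb E[L_j\mid W]=g_j(W)$. They contain neither the study treatment nor the study outcome.

Start from $f^0\equiv1/2$. In step $k$, let $\hat a(u)\in\mathbb R^N$ be the mean of $u(W)(L-f^{k-1}(W))$ over batch $k$. Choose $u_k$ to maximize $\|\hat a(u)\|_N$ over $\bigcup_{m'\in\mathcal C}\mathcal U(m',f^{k-1})$, and set
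$$f^k=\operatorname{clip}_{[0,1]}\big(f^{k-1}+\hat a(u_k)\,u_k\big).$$
Return $f=f^K$ for $K$ uniform on $\{0,\dots,d-1\}$. The representation $Z=(u_1(W),\dots,u_K(W))$ has fewer than $d$ coordinates.

**Theorem 4.2.** *There is a universal constant $C$ such that, for all tasks and all $m\in\mathcal C$,*
$$\mathbb E\,\eta(\mathcal U(m,f))^2\le\frac1{2d}+C\,\frac{p+N}{M}.$$
*In particular, under Assumption 3.1 with $N=d=n$ and $M\ge n(p+n)$, the estimator (2)–(3) satisfies $\mathbb E|\hat\theta-\theta|\le C\varepsilon^{-1}\sqrt{\Gamma/n}$.*

The complexity of the treatment rule thus affects only the amount of pre-training data. To cover both arms, one includes $1-m$ in $\mathcal C$.

## 5 Downstream Inference

For asymptotic normality, we add a variance penalty. Let $\hat\gamma$ minimize the convex criterion
$$J(\gamma)=\frac{\sqrt n}{N}\sum_{j=1}^N|\langle T\gamma-1,f_j\rangle_n|+P_n[T\gamma^2]\qquad\text{over }\gamma\in[0,2/\varepsilon]^n.\tag{4}$$
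Let $\alpha$ be the unique minimizer of $\int ma^2\,dP$ over the closed convex set
$$\mathcal A=\{a:\ 0\le a\le2/\varepsilon,\ \ \langle ma-1,g'\rangle_P=0\text{ for }\Pi\text{-almost every }g'\}.$$
This set contains $1/m$.

**Theorem 5.1.** *Fix $P,m,\Pi,h$ and the conditional law of $Y$, and let Assumption 3.1 hold, possibly with $I=\infty$. Suppose that $N/n\to\infty$, and that $\mathcal E\to0$ and $n\eta_*^2\to0$ in probability. Then $P_n[T(\hat\gamma-\alpha)^2]=o_p(1)$, and the estimator (2) with weights $\hat\gamma$ satisfies*
$$\hat\theta-\theta=P_n\big[g(W)-\theta+T\alpha(W)(Y-g(W))\big]+o_p(n^{-1/2}).$$
*The conditions on $\mathcal E$ and $\eta_*$ hold for the best $d$-dimensional representation with a linear head whenever $\liminf d/n>0$.*

Applying the theorem to both arms gives $\sqrt n(\widehat{\mathrm{ATE}}-\mathrm{ATE})/\sigma\to\mathcal N(0,1)$. Here $\sigma^2$ is the variance of the influence function given the outcome regressions, assumed positive. It can be estimated from $\hat\gamma$ and any regression estimates that are consistent in $\|\cdot\|_n$, at any rate.

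If no nonzero function is orthogonal to $\Pi$-almost every task, then $\mathcal A=\{1/m\}$. In that case $\sigma^2$ is the efficiency bound of Hahn (1998) for the raw data $W$.

## 6 Minimax Rates

### 6.1 Tasks, Bits and Dependence

Consider any procedure that knows $g_1,\dots,g_N$ exactly. It chooses an encoder and observes $(Z_i,T_i,Y_i)_{i\le n}$, where $Z_i=\varphi(W_i,\xi_i)\in\{0,1\}^B$. The seeds $\xi_i$ are independent of the data and known to the procedure. For $B=\infty$, the procedure observes $W_i$ itself.

Let $R(n,N,B,\Gamma)$ be the smallest achievable worst-case value of $\mathbb E|\hat\theta-\theta|$. The worst case is over all $P,m,\Pi,h$ and outcome laws with $\int h^2d\Pi\le\Gamma$. We may take the covariate space to be $[0,1]$, since every standard Borel space embeds in it.

**Theorem 6.1.** *Let $n,N\ge1$ and $\Gamma\ge1$.*

*(i) For $2\le B\le\infty$, with constants depending only on $\varepsilon$ and $\Gamma$,*
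$$R(n,N,B,\Gamma)\asymp\frac1{\sqrt n}+\frac1{\sqrt N}+\frac1{(nB^2)^{1/6}} .$$
*The last term remains a lower bound if the procedure also knows $P$ and $\Pi$.*

*(ii) Let $\ell=\log(e\Gamma)$ and $\rho=\min\{1,\sqrt{\ell/n}+\sqrt{\Gamma/N}\}$. With constants depending only on $\varepsilon$,*
$$\frac{c\,\rho}{\log^2(e\ell)}\le R(n,N,\infty,\Gamma)\le C\rho .$$

By (i), a general-purpose representation supports root-$n$ estimation up to a study size of order $\min(N,B)$. In the worst case, no architecture or downstream learner extends this range. Consistency needs much less: with enough tasks, two bits per unit give the rate $n^{-1/6}$. Part (ii) shows that the dependence on $\Gamma$ in Theorem 4.1 is optimal up to a squared iterated logarithm.

### 6.2 The Cost of Invariance under ILTs

Suppose pre-training is perfect, so that $Z=Q\,(g_1(W),\dots,g_N(W))^\top$ for an invertible matrix $Q$. The head is then $Q^{-1}$. An estimator based only on $(Z_i,T_i,Y_i)_{i\le n}$ is *ILT-invariant* if it is unchanged when one invertible matrix is applied to all $Z_i$. DML with ILT-invariant nuisance learners is an example.

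**Theorem 6.2.** *There are universal constants $c,c'>0$ such that, for all $n$ and $N$, every ILT-invariant estimator has worst-case risk at least*
$$c\big(N^{-1/2}+\min\{1,N/n\}\big)\ge c'n^{-1/3},$$
*even when $\Gamma=1$.*

With the head, the same representation gives risk $O(n^{-1/2})$ once $N\ge n$, by Theorem 4.1. The rule (3) does not depend on $Q$ either, because it uses only the network outputs. Retaining the head thus removes the non-identifiability at no statistical cost.

## 7 Discussion

Pre-training can provide both requirements for adjustment: a representation with negligible bias, and a way of using it that avoids the curse of dimensionality. When the study outcome is typical of the pre-training tasks, the number of tasks and the number of bits must grow linearly with the study size, and this growth suffices. The head records which directions of the representation matter across tasks, and this information is lost when only the ILT class of the features is kept.

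**Limitations and Future Research.** Our guarantees are averages over outcomes. They complement the pointwise theorem of Schulte et al. (2025) and do not imply it. An outcome unlike all pre-training tasks has large or infinite $\Gamma$, and Theorem 6.1(ii) shows that no method then has a nontrivial uniform guarantee. Theorem 4.2 assumes supervised pre-training on the study population and ignores the cost of optimization. Our results are theoretical, and we have not evaluated the estimators empirically. Extensions to self-supervised pre-training and the remaining gap in Theorem 6.1(ii) are open.

## Impact Statement

These results may inform causal analyses of medical images and text. They do not protect against confounders that are absent from the raw data.

## A Proofs

Write $h_j=h(g_j)$ and $r_i=T_i\gamma_i-1$. We adopt the usual measurability conventions for suprema. Every estimator of the form (2) satisfies
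$$\hat\theta-\theta=\langle r,g\rangle_n+P_n[T\gamma(Y-g)]+(P_ng-\theta).\tag{5}$$

We use symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). The latter concerns independent signs $\sigma_j$ and 1-Lipschitz maps $\phi_j$ with $\phi_j(0)=0$. It states that the $L_1$ and $L_2$ norms of $\sup_t|\sum_j\sigma_j\phi_j(t_j)|$ are at most twice those of $\sup_t|\sum_j\sigma_jt_j|$.

### A.1 Proof of Lemma 3.2 and Proposition 3.4

Condition on $W_1,\dots,W_n$ and define
$$\Delta=\sup_{\|x\|\le1}\Big|\int h(g')|\langle x,g'\rangle|\,d\Pi(g')-\frac1N\sum_jh_j|\langle x,g_j\rangle|\Big|.$$
Every task has norm at most one. Symmetrization and contraction therefore give
$$\mathbb E\Delta^2\le16\,\mathbb E\Big\|\frac1N\sum_j\sigma_jh_jg_j\Big\|^2\le\frac{16\,\Gamma}N.\tag{6}$$
Integrating over the independent draw of $g$ yields $\mathbb E|\langle r,g\rangle|\le\mathbb E\,N^{-1}\sum_jh_j|\langle r,g_j\rangle|+\mathbb E[\|r\|\Delta]$. Cauchy–Schwarz proves the lemma.

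For the proposition, take $r=m/\mathbb E[m\mid Z]-1$. Then $\theta_Z-\theta=\langle r,g\rangle_P$, $|r|\le1/\varepsilon$ and $\mathbb E[r\mid Z]=0$. Since $f_j$ is a function of $Z$, we have $\langle r,g_j\rangle_P=\langle r,e_j\rangle_P$. Hence
$$\frac1N\sum_jh_j|\langle r,g_j\rangle_P|\le\Big(\frac1N\sum_jh_j^2\Big)^{1/2}\frac{\eta_*}\varepsilon .$$
Take expectations and apply Cauchy–Schwarz and the lemma. ∎

### A.2 Proof of Theorem 4.1

**Balance of the outputs.** We have $\Psi_t(s)=\mathbb E\exp(Gs-G^2t/2)$ for $G\sim\mathcal N(0,1/n)$. Thus $\Psi_t$ is convex, and $\cosh G\le e^{G^2/2}$ gives $\Psi_i(s+1)+\Psi_i(s-1)\le2\Psi_{i-1}(s)$. Since $|\varepsilon r_if_j(W_i)|\le1$, convexity implies
$$\sum_j\Psi_i(S_{ij})\le\sum_j\Psi_{i-1}(S_{i-1,j})+\frac\varepsilon2\,r_i\sum_jc_{ij}f_j(W_i).$$
Given the past and $W_i$, the mean of $r_i$ is $m(W_i)\gamma_i-1$. By (3), this is nonpositive when the last sum is nonnegative, and nonnegative otherwise. The potential is therefore a supermartingale, and
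$$\mathbb E\,\frac1N\sum_j\exp\big(S_{nj}^2/(4n)\big)\le\sqrt2 .$$
The inequality $hx\le h\log h-h+e^x$ gives $\mathbb E\,N^{-1}\sum_jh_jS_{nj}^2\le4n(1+I)$. Since $\langle r,f_j\rangle_n=S_{nj}/(\varepsilon n)$ and $\mathbb Eh_j=1$, Cauchy–Schwarz yields
$$\mathbb E\,\frac1N\sum_jh_j|\langle r,f_j\rangle_n|\le\frac2\varepsilon\sqrt{\frac{1+I}n}.$$

**Balance of the residuals.** Given the pre-training and the first $i-1$ units, $r_ie_j(W_i)$ has mean $\langle u_i,e_j\rangle_P/\varepsilon$. Here $u_i\in\mathcal U(m,f)$ does not depend on $j$. Given the pre-training, the average of the centered terms is a martingale average with $L_2$ norm at most $1/(\varepsilon\sqrt n)$. For each $i$, we also have $N^{-1}\sum_jh_j|\langle u_i,e_j\rangle_P|\le(N^{-1}\sum_jh_j^2)^{1/2}\eta$. Therefore
$$\mathbb E\,\frac1N\sum_jh_j|\langle r,e_j\rangle_n|\le\frac1{\varepsilon\sqrt n}+\frac{\sqrt{\Gamma\,\mathbb E\eta^2}}\varepsilon .$$

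**Conclusion.** Add the two bounds and apply Lemma 3.2 with $\|r\|_n\le1/\varepsilon$. The last two terms of (5) each have $L_2$ norm at most $1/(2\varepsilon\sqrt n)$. Summing proves the claim. ∎

### A.3 Proof of Theorem 4.2

Condition on the tasks and the first $k-1$ batches. Let $a(u)=\mathbb E\hat a(u)$ and $\Delta_k=\sup_u\|\hat a(u)-a(u)\|_N$, where $u$ ranges over the class used in step $k$. Then $\Delta_k$ is the supremum of the empirical process indexed by the functions $u\cdot\langle v,L-f^{k-1}\rangle_N$ with $\|v\|_N\le1$.

These functions arise by a fixed number of sums and products from three classes bounded by one:

- the class $\mathcal C$, with Rademacher complexity $O(\sqrt{p/M})$;
- indicators of halfspaces in $\mathbb R^N$, with complexity $O(\sqrt{N/M})$;
- the functions $\langle v,L-f^{k-1}\rangle_N$, with complexity at most $M^{-1/2}$.

Contraction and the identity $4xy=(x+y)^2-(x-y)^2$ give $\mathbb E\Delta_k\le C\sqrt{(p+N)/M}$. Changing one observation changes $\Delta_k$ by at most $2/M$. The Efron–Stein inequality then gives $\mathbb E\Delta_k^2\le C(p+N)/M$.

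Clipping cannot increase the loss, and $|u_k|\le1$. Hence
$$\mathcal E(f^k)\le\mathcal E(f^{k-1})-2\langle\hat a(u_k),a(u_k)\rangle_N+\|\hat a(u_k)\|_N^2\le\mathcal E(f^{k-1})-\|a(u_k)\|_N^2+\Delta_k^2 .$$
Since $\mathcal E(f^0)\le1/4$, summation gives $\sum_k\|a(u_k)\|_N^2\le1/4+\sum_k\Delta_k^2$. By the choice of $u_k$, the value of $\eta$ for the network $f^{k-1}$ is at most $\|a(u_k)\|_N+2\Delta_k$. Squaring and averaging over $k\le d$ gives $\mathbb E\eta^2\le1/(2d)+10\max_k\mathbb E\Delta_k^2$. The final statement follows from Theorem 4.1 and $1+I\le\Gamma$. ∎

### A.4 Proof of Theorem 5.1

Put $b=2/\varepsilon$, $V=\int m\alpha^2dP$ and $D(\gamma)=\int|\langle T\gamma-1,g'\rangle_n|\,d\Pi(g')$.

Let $F(w)\in L_2(\Pi)$ be the map $g'\mapsto g'(w)$, so that $\|F(w)\|\le1$. For $k\in L_2(\Pi)$, write $F_k(w)=\langle k,F(w)\rangle$. The operator $\Sigma=\mathbb E[F(W)\otimes F(W)]$ has summable eigenvalues $\mu_l$.

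**Step 1: Replacing the criterion.** We have
$$\sup_{|r_i|\le b}\frac1N\sum_j|\langle r,e_j\rangle_n|=b\max_{s\in\{\pm1\}^N}P_n|\langle s,e(W)\rangle_N| .$$
Taking $u=\operatorname{sign}\langle s,e\rangle_N$ in Definition 3.3 shows that $\int|\langle s,e\rangle_N|\,dP\le\eta_*$. By symmetrization and contraction, the mean of the maximum given the pre-training is at most $\eta_*+4\sqrt{\mathcal E/n}=o_p(n^{-1/2})$. Combining this with (6) for $h\equiv1$ and $N/n\to\infty$, we obtain, uniformly over $\gamma\in[0,b]^n$,
$$J(\gamma)=\sqrt n\,D(\gamma)+P_n[T\gamma^2]+o_p(1).\tag{7}$$

**Step 2: A competitor.** Fix $\delta\in(0,1)$. The function $\alpha_\delta=(1-\delta)\alpha+\delta/m$ lies in $\mathcal A$ and takes values in $[\delta,b-\delta]$. Hence $\zeta=P_n[(T\alpha_\delta-1)F]$ has mean zero and covariance at most $b^2\Sigma/n$. By the minimax theorem,
$$\min_{|\gamma_i-\alpha_\delta(W_i)|\le\delta}\big\|P_n[(T\gamma-1)F]\big\|=\max_{\|k\|\le1}\big\{\langle k,\zeta\rangle-\delta P_n[T|F_k|]\big\}.\tag{8}$$
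Let $\hat k$ be a maximizer. The value is nonnegative, so $P_n[T|F_{\hat k}|]\le\|\zeta\|/\delta=o_p(1)$. By contraction, $P_n[T|F_k|]$ converges to its mean uniformly over $\|k\|\le1$. That mean is at least $\varepsilon\langle k,\Sigma k\rangle$, because $|F_k|\le1$. Thus $\langle\hat k,\Sigma\hat k\rangle=o_p(1)$.

For fixed $t>0$, Cauchy–Schwarz now gives, with probability tending to one,
$$\langle\hat k,\zeta\rangle^2\le2\langle\zeta,(1+\Sigma/t)^{-1}\zeta\rangle .$$
The right side has mean at most $2b^2n^{-1}\sum_l\min(\mu_l,t)$, and this sum tends to zero with $t$. So (8) is $o_p(n^{-1/2})$.

Now let $\delta\to0$ sufficiently slowly. Since $D(\gamma)$ is at most the norm in (8), we obtain $\tilde\gamma\in[0,b]^n$ with
$$\sqrt nD(\tilde\gamma)=o_p(1),\qquad\max_i|\tilde\gamma_i-\alpha(W_i)|\to0,\qquad J(\tilde\gamma)=V+o_p(1).$$

**Step 3: A lower bound.** Let $\gamma\in[0,b]^n$ be any random weights with $D(\gamma)=o_p(1)$. For bounded $k$, we have $|\langle T\gamma-1,F_k\rangle_n|\le\|k\|_\infty D(\gamma)$. Consequently,
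$$P_n[T\gamma^2]\ge P_n\Big[T\min_{0\le x\le b}(x^2-xF_k)+F_k\Big]-o_p(1).$$
The right side converges in probability to $\min_{0\le a\le b}\int\{ma^2-(ma-1)F_k\}\,dP$. The set $\{0\le a\le b\}$ is weakly compact in $L_2(P)$, so Sion's minimax theorem lets us exchange this minimum with the supremum over bounded $k$. That supremum is infinite unless $a\in\mathcal A$, so the value is $V$. Hence $P_n[T\gamma^2]\ge V-o_p(1)$.

**Step 4: Conclusion.** We have $J(\hat\gamma)\le J(\tilde\gamma)$. Together with (7) and Step 3, this gives $\sqrt nD(\hat\gamma)=o_p(1)$ and $P_n[T\hat\gamma^2]=V+o_p(1)$. Step 3 also applies to $(\hat\gamma+\tilde\gamma)/2$. The parallelogram identity then gives $P_n[T(\hat\gamma-\tilde\gamma)^2]=o_p(1)$, and so $P_n[T(\hat\gamma-\alpha)^2]=o_p(1)$.

For any $A,t>0$, the probability over $g$ that $\sqrt n|\langle T\hat\gamma-1,g\rangle_n|>t$ is at most
$$\int_{h>A}h\,d\Pi+A\sqrt nD(\hat\gamma)/t .$$
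The first term of (5) is therefore $o_p(n^{-1/2})$. The weights do not use the outcomes, so $\sqrt nP_n[T(\hat\gamma-\alpha)(Y-g)]$ has conditional mean zero and conditional variance $o_p(1)$. This proves the expansion.

Finally, the best $d$-dimensional representation does at least as well as projection onto the first $d$ eigenfunctions of $\int g'\otimes g'\,d\Pi(g')$. Hence $\mathbb E\mathcal E_d\to0$ as $d\to\infty$, uniformly in $N$. By (1), $\eta_*^2\le\lambda_{d+1}\le2\mathcal E_{\lfloor d/2\rfloor}/d=o_p(1/d)$. ∎

### A.5 Proof of Theorem 6.1: Upper Bounds

Part (ii) is Theorem 4.1 with $f_j=g_j$, after clipping $\hat\theta$ to $[0,1]$. For part (i), put
$$k=\min\{\lfloor B/2\rfloor,n,N\},\qquad D=\min\{N,\lfloor(nk^2)^{1/3}\rfloor\}.$$
Then $k\le D\le n$ and $D^3\le nk^2$. It suffices to attain risk $O(\sqrt{\Gamma/D})$. Constants may depend on $\varepsilon$.

**The encoder.** Let $X=(g_1(W),\dots,g_D(W))$. Using the seed, draw i.i.d. uniform indices $j_1,\dots,j_k$ and independent bits $L_l\sim\mathrm{Bernoulli}(X_{j_l})$. Let $\tilde X=(D/k)\sum_lL_l\mathbf e_{j_l}$, where $\mathbf e_j$ is the $j$th standard basis vector. Given $W$,
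$$\mathbb E\tilde X=X,\qquad\mathbb E\|\tilde X\|_D^2\le2D/k,\qquad\operatorname{Var}\langle v,\tilde X\rangle_D\le\|v\|_D^2/k .$$
Each unit stores two conditionally independent sketches $\tilde X_i,\tilde X_i'$. This takes $2k\le B$ bits.

**The estimator.** Let $\kappa=D/(4n)$ and $v_0=0$. Use (2) with
$$\gamma_i=\langle v_{i-1},\tilde X_i'\rangle_D,\qquad v_i=v_{i-1}-\kappa\,r_i\tilde X_i .$$
Define $\bar\gamma_i=\langle v_{i-1},X_i\rangle_D$, $\bar r_i=T_i\bar\gamma_i-1$, $A_i=\mathbb E[T_i\bar\gamma_i^2]$ and $V_i=\mathbb E\|v_i\|_D^2$. Then $\mathbb Er_i^2\le2A_i+2+V_{i-1}/k$ and $|\mathbb E\bar\gamma_i|\le\sqrt{A_i/\varepsilon}$. Expanding the square gives
$$V_i\le V_{i-1}-2\kappa A_i+2\kappa\sqrt{A_i/\varepsilon}+\frac{2\kappa^2D}k\Big(2A_i+2+\frac{V_{i-1}}k\Big).$$
Our choices ensure $4\kappa D/k\le1$ and $2\kappa^2D/k^2\le1/n$. Using $2\sqrt{A_i/\varepsilon}\le A_i/2+2/\varepsilon$, we get
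$$V_i\le(1+1/n)V_{i-1}-\kappa A_i/2+3\kappa/\varepsilon .$$
Iterating gives $\max_iV_i\lesssim D$, and summing then gives $n^{-1}\sum_iA_i\lesssim1$. In particular, $\mathbb E\|\bar r\|_n^2\lesssim1$ and $\mathbb E\|r\|_n^2\lesssim D/k$.

**The error.** We have
$$\frac1n\sum_i\bar r_iX_i=-\frac{v_n}{n\kappa}-\frac1n\sum_i(r_i\tilde X_i-\bar r_iX_i).$$
The first term has mean squared norm $O(1/D)$. The second is a martingale average with mean squared norm $O(D^2/(nk^2))=O(1/D)$. Lemma 3.2, applied to the first $D$ tasks, and Cauchy–Schwarz give $\mathbb E|\langle\bar r,g\rangle_n|\lesssim\sqrt{\Gamma/D}$. Finally,
$$\hat\theta-\theta=\langle\bar r,g\rangle_n+P_n[T(\gamma Y-\bar\gamma g)]+(P_ng-\theta).$$
The last two terms are martingale averages with second moment $O(D/(nk))=O(1/D)$. ∎

### A.6 Proof of Theorem 6.1: Lower Bounds

The bound $cn^{-1/2}$ is the usual two-point bound. Take Bernoulli outcomes and let $\Pi$ be uniform on the two constant tasks $1/2\pm1/(8\sqrt n)$. We treat the three remaining terms in turn.

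Two of the constructions use the following polynomials. For $\tau=D^{-1/2}$, $a\in[-1,1]^D$ and $x\in\{\pm1\}^D$, let
$$s_a(x)=\frac1{2\mathrm i}\Big\{\prod_k(1+\mathrm i\tau a_kx_k)-\prod_k(1-\mathrm i\tau a_kx_k)\Big\}=\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}\prod_{k\in S}\tau a_kx_k .$$
The function $s_a$ is odd and bounded by $\sqrt e$. Its coefficient of $x_k$ is $\tau a_k$.

#### A.6.1 The Number of Tasks

Let $D=\lceil4N/\Gamma\rceil$ and draw $\sigma$ uniformly from $\{\pm1\}^D$. Let $P$ be uniform on $\{1,\dots,K\}$. Attach to the points i.i.d. hidden vectors $x(w)\in\{\pm1\}^D$, with density $1+s_\sigma/8$ relative to the uniform law. Set
$$m(w)=\frac1{2+s_\sigma(x(w))/4}\in[1/4,3/4].$$
Let $\Pi'$ be uniform on the $D$ tasks $(1+x_j(w))/2$, and let $\Pi=\Gamma^{-1}\Pi'+(1-\Gamma^{-1})\delta_0$. Draw the study task, with index $J$, from $\Pi'$. Then $h\le\Gamma$, so $\int h^2d\Pi\le\Gamma$. Let $Y=Tg(W)$. As $K\to\infty$, $\theta$ approaches $1/2+\tau\sigma_J/16$ in $L_1$.

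Consider the event that $J$ is not drawn in pre-training and that the $W_i$ are distinct. It is independent of $(\sigma,x)$, and has probability at least $1/2$ for large $K$. Reveal $J$, $\sigma_{-J}$ and all $x_{-J}(w)$ to the procedure.

On this event, the law of the observations does not depend on $\sigma_J$. For a treated unit, the joint density of its hidden vector and $\{T=1\}$ is the constant $1/2$. For controls and unsampled points, $x_J$ is unobserved, and summing it out deletes every monomial that contains $\sigma_J$. The risk is thus at least $\tau/32-o(1)$ as $K\to\infty$. This is of order $\min\{1,\sqrt{\Gamma/N}\}$.

#### A.6.2 The Number of Bits

Write $\chi_S(w)=\prod_{k\in S}w_k$.

**Lemma A.1.** *If $W$ is uniform on a discrete cube and $Z=\varphi(W)$ takes at most $2^B$ values, then*
$$\sum_{|S|=j}\mathbb E\big(\mathbb E[\chi_S\mid Z]\big)^2\le4B^j .$$

*Proof.* Put $q=B+1$. By hypercontractivity, a polynomial of degree $j$ with unit $L_2$ norm has $L_q$ norm at most $B^{j/2}$ (O'Donnell, 2014, Theorem 9.21). Hölder's inequality and duality give $\sum_{|S|=j}\mathbb E[\chi_S\mid Z=z]^2\le B^j\Pr(Z=z)^{-2/q}$. Finally, $\sum_z\Pr(Z=z)^{1-2/q}\le2^{2B/q}\le4$. ∎

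We may assume $B\le n$, since otherwise $n^{-1/2}$ dominates. Let $D=\lceil C_0(nB^2)^{1/3}\rceil$ for a large universal constant $C_0$, so that $D\ge C_0B$. Below, $C$ denotes universal constants that do not depend on $C_0$.

**The model.** Let $W=(x,y)$ be uniform on $\{\pm1\}^{2D}$ and put $\lambda=1/10$. Define
$$m=\tfrac12\big\{1+\lambda s_\sigma(x)(1+s_v(y))\big\},\qquad g=\tfrac12+\lambda\big\{a+s_u(x)+s_{u'}(y)\big\}.$$
Treated outcomes are Bernoulli. The vector $\sigma$ is uniform on $\{\pm1\}^D$. The scalar $a$ and all coordinates of $u,u',v$ are i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. Let $\varsigma$ be their variance and $\mu$ their joint density.

Then $m\in[1/4,3/4]$, $g\in[0.07,0.93]$ and $\theta=1/2+\lambda a$. The task $(a,u,u')$ is independent of the treatment mechanism $(\sigma,v)$, so $h\equiv1$. Both $P$ and $\Pi$ are fixed and may be known. We condition on the pre-training tasks and the seeds. Each unit then has a fixed encoder.

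**A direction that is hard to detect.** For $b,b'\in[-1,1]^D$, let
$$K(b,b')=\mathbb E_x[s_bs_{b'}]=\sum_{|S|\text{ odd}}\prod_{k\in S}\tau^2b_kb_k' .$$
Define $\kappa$ by $\lambda\varsigma(\kappa+\lambda)=1-\lambda^2$. Let $\partial$ denote differentiation along the vector field
$$\dot u=\tau\sigma,\qquad\dot u'=-\lambda\tau v,\qquad\dot v=-\kappa\tau u',\qquad\dot a=-\lambda\,\partial K(\sigma,u).$$
In what follows, $O(\cdot)$ refers to the $L_2$ norm under the prior. For $(b,b')=(\sigma,u)$ or $(v,u')$, we have
$$\partial K(b,b')=\tau^2\sum_k\partial(b_kb_k')\,(1+\beta_k),\qquad\beta_k=\sum_{\substack{S\not\ni k,\ S\neq\emptyset\\|S|\text{ even}}}\ \prod_{l\in S}\tau^2b_lb_l' .$$
Here $|1+\beta_k|\le e$. The monomials are orthogonal under the prior, so $\beta_k=O(\tau^2)$ and $K(b,b')=O(\tau)$. It follows that
$$\partial K(\sigma,u)=\tau+O(\tau^3),\qquad\partial K(v,u')=-\tau\varsigma(\kappa+\lambda)+O(\tau^2).\tag{9}$$
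In particular, $\partial\theta=-\lambda^2\tau+O(\tau^3)$. Every component of the field is bounded by $C\tau$.

**Fourier coefficients of degree at most one.** Those of $m$ depend only on $\sigma$, so their derivatives vanish. By parity, those of $2mg$ are
$$\begin{aligned}
1:&\quad\tfrac12+\lambda a+\lambda^2K(\sigma,u),\\
x_k:&\quad\lambda\tau\{u_k+\sigma_k(\tfrac12+\lambda a)+\lambda\sigma_kK(v,u')\},\\
y_k:&\quad\lambda\tau\{u_k'+\lambda v_kK(\sigma,u)\}.
\end{aligned}$$
The first has derivative zero. By (9), the derivative of the second is
$$\lambda\tau^2\sigma_k\{1-\lambda^2-\lambda\varsigma(\kappa+\lambda)\}+O(\tau^3)=O(\tau^3).$$
The derivative of the third is $\lambda^2\tau\{v_k(\partial K(\sigma,u)-\tau)-\kappa\tau u_k'K(\sigma,u)\}=O(\tau^3)$.

**Higher coefficients.** Let $F\in\{m,mg\}$, and allow complex parameters of modulus at most $C$. Then $F$ is a bounded linear combination of a fixed number of products $\prod_{k\le2D}(\alpha_k+\alpha_k'w_k)$, with $|\alpha_k|\le1+C/D$ and $|\alpha_k'|\le C\tau$. Hence its Fourier coefficients satisfy $|\hat F(S)|\le C(C\tau)^{|S|}$. Apply Cauchy's estimate, with radius $1/\tau$, on the complex line in the direction of the field. This gives
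$$|\partial\hat F(S)|\le C\tau(C\tau)^{|S|}.$$

**Fisher information.** The prior and the field are preserved by flipping the signs of $(\sigma_k,u_k)$, or of $(v_k,u_k')$. These flips act on $F$ as $x_k\mapsto-x_k$ and $y_k\mapsto-y_k$. Thus the coefficients $\partial\hat F(S)$ for distinct $S$ are orthogonal under the prior. Lemma A.1 and $D\ge C_0B$ give
$$\mathbb E\big(\mathbb E[\partial F\mid Z]\big)^2\le C\tau^6B+C\tau^2\sum_{j\ge2}(C\tau^2B)^j\le C\tau^6B^2,$$
where the inner expectation is over $W$ only.

The law of $Z$ does not depend on the parameters. Given $Z$, the three possible values of $(T,Y)$ have probabilities $\mathbb E[1-m\mid Z]$, $\mathbb E[m-mg\mid Z]$ and $\mathbb E[mg\mid Z]$. All are bounded below. The likelihood $\mathcal L$ of the sample therefore satisfies
$$\mathbb E(\partial\log\mathcal L)^2\le CnB^2/D^3\le C .$$
We also have $\mathbb E(\partial\log\mu)^2\le C$. Indeed, the coordinate scores are independent and centered with finite variance. In each of the four blocks, the field has bounded Euclidean norm and does not depend on that block.

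**Conclusion.** The field is divergence-free, and $\mu$ vanishes on the boundary of its support. Let $\psi$ be truncation to $[-t,t]$. For any estimator, integration by parts gives
$$\mathbb E[\psi'(\hat\theta-\theta)\,\partial\theta]=\mathbb E[\psi(\hat\theta-\theta)\,\partial\log(\mu\mathcal L)].$$
Hence $\lambda^2\tau\Pr(|\hat\theta-\theta|<t)\le Ct+C\tau^3$. For $t=c\tau$ with $c$ small and $C_0$ large, this probability is at most $1/2$. The risk is at least $c\tau/2\asymp(nB^2)^{-1/6}$. This completes part (i).

#### A.6.3 Dependence Between the Mechanisms

Let $H=\min\{\log\Gamma,n/4\}$. We prove the lower bound $c\sqrt{H/n}/\log^2H$ for $H$ above a universal constant. For smaller $H$, the bound $cn^{-1/2}$ suffices. Together with Section A.6.1, this gives part (ii). Put $\delta=\sqrt{H/n}\le1/2$ and $L=\lceil\log H\rceil$.

**A signed measure.** Let $\mathcal S=\{(a,b):0\le a\le1/3,\ b\in\{a,2a\}\}$. Suppose $|b-a\,q(a,b)|\le E$ on $\mathcal S$ for a polynomial $q$ of degree less than $L$. Markov's inequality bounds the derivative of a polynomial of degree $L$ on $[0,1/3]$ by $6L^2$ times its maximum. Applying it at $a=0$ on both rays gives
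$$|1-q(0,0)|\le6L^2E,\qquad|2-q(0,0)|\le6L^2E .$$
So $E\ge1/(12L^2)$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $\mathcal S$ of total variation one that annihilates all such $a\,q(a,b)$ and has $\int b\,d\nu\ge1/(12L^2)$. Let $\phi=d\nu/d|\nu|\in\{\pm1\}$.

**The model.** The covariate space consists of $n$ blocks of mass $1/n$, each with two points. Draw $(a_k,b_k)$ i.i.d. from $|\nu|$. Within block $k$, a unit is at the first point and treated with probability $a_k$, and at the first point and untreated with probability $b_k$. Otherwise it is at the second point, where $m=1/2$. All propensities are $1/2$ or $1/3$.

A task equals a bit $\omega_k$ at the first point of block $k$, and zero at the second. Let $Y=Tg(W)$. Under $\Pi$, the bits are independent and fair. Under hypothesis $\pm$, the study task has independent bits with means $(1\pm\delta\phi(a_k,b_k))/2$. Then $\int h^2d\Pi=(1+\delta^2)^n\le\Gamma$, and pre-training carries no information about the hypothesis.

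The target is $\theta=n^{-1}\sum_k(a_k+b_k)\omega_k$. Its standard deviation is at most $1/(2\sqrt n)$ under each hypothesis. Its two means differ by at least $\delta/(12L^2)$.

**Indistinguishability.** Condition on which units fall in which block. The blocks are then independent. Given $(a,b,\omega)$, a block with $l$ units has likelihood $a^ib^j((1-a-b)/2)^{l-i-j}$. If $i\ge1$, this is multiplied by an indicator that specifies $\omega$. For $l\le L$, the two hypotheses give the same mixture, by the choice of $\nu$.

For $l>L$, data processing bounds the Kullback–Leibler divergence by $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. A block has more than $L$ units with probability at most $1/(L+1)!$. The total divergence is thus at most $3H/(L+1)!$, which is at most $1/2$ for large $H$. By Pinsker's inequality and the two-point bound, the risk is at least
$$\frac\delta{48L^2}-\frac1{2\sqrt n}\ge\frac{c\sqrt{H/n}}{\log^2H}.\qquad∎$$

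### A.7 Proof of Theorem 6.2

The term $N^{-1/2}$ follows from Section A.6.1. For the other term, let $W=(A,U,V_1,\dots,V_K)$ have independent components. Here $A\sim\mathrm{Bernoulli}(\beta)$ with $\beta=\min\{1,N/(4n)\}$, $U$ is a fair sign, and each $V_k$ is uniform on $[-1,1]$. Let $m=1/2+U/4$, so that $\mathbb E[U\mid T=1]=1/2$.

Under hypothesis $\pm$, let $h\equiv1$ and let $\Pi$ be uniform on the $K$ tasks
$$A\Big\{\frac12\pm\frac{U-1/2}8+\frac{V_k}8\Big\}.$$
Treated outcomes are Bernoulli. Then $\theta=\beta(1/2\mp1/16)$, while $(A_i,T_i,Y_i)_{i\le n}$ has the same law under both hypotheses.

Let $G$ be the event that the $N$ pre-training indices are distinct and that $\sum_iA_i\le N$. By Markov's inequality, $\Pr(G)\ge1/2$ for large $K$. Units with $A_i=0$ have $Z_i=0$. On $G$, the other $Z_i$ are at most $N$ independent vectors with densities on $\mathbb R^N$. They are almost surely linearly independent, so an ILT maps them, in order, to standard basis vectors.

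On $G$, an ILT-invariant estimator is therefore a function of $(A_i,T_i,Y_i)_{i\le n}$ alone. The joint law of these variables and $G$ is the same under both hypotheses, and the two targets differ by $\beta/8$. The two risks thus sum to at least $\beta/16$.

Finally, $N^{-1/2}\ge n^{-1/3}$ if $N\le n^{2/3}$, and $\min\{1,N/n\}\ge n^{-1/3}$ otherwise. ∎
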